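# Smart broadcasting under single-peaked rankings: Can a few extra posts buy the optimum?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many social platforms order feeds by a score rather than by time. When should a broadcaster post on such a platform? We study rankings that are *single-peaked*: at each view, a post's score stochastically rises and then falls with its age, with pure decay as a special case. We assume that more posts, or higher scores, never reduce visibility and that competitors do not react. The broadcaster places interchangeable posts in $n$ time slots in advance, and may reuse a slot.

Given only the ability to evaluate visibility, broken down by peak, we compute a schedule with at most $(1+\varepsilon)C$ posts that is at least as visible as the *best* schedule with $C$ posts. The algorithm is deterministic and runs in time $(n+C)^{\tilde O(1/\varepsilon)}$. It needs no Poisson, concavity or submodularity assumption. Under a weak form of diminishing returns, which top-$k$ visibility satisfies, it attains a $1-\varepsilon$ fraction of the optimum with no extra posts. The same construction gives a convex program for every nondecreasing concave utility of the followers' visibilities. Finally, we show that $n^{\Omega(1/\varepsilon)}$ evaluations are necessary, so the exponent is optimal up to logarithmic factors.

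## 1 Introduction

Newsrooms, campaigns and individual creators reach their audiences through feeds that they do not control. A follower sees only a few of the stories available to her, and a ranking algorithm picks them from signals such as age, quality and early engagement. What the broadcaster does control is when she posts.

Karimi et al. [9] turned this *when-to-post* problem into an optimization problem. They measured visibility by the time a broadcaster spends among the top $k$ stories of a feed, and proved it concave in her posting intensity. Their analysis assumes Poisson posting and reverse chronological feeds. The first question they left open was how to treat algorithmically curated feeds.

Curation changes the structure of the problem. In a chronological feed, only the broadcaster's latest post decides whether she is in the top $k$. In a ranked feed, an old post can outrank a new one, so every post may matter at every later moment.

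In this paper, we show that one qualitative property of the ranking is enough to solve the problem. Suppose that, for each view, there is a best time to have posted, and moving a post toward that time never hurts. Then, for schedules fixed in advance, **an $\varepsilon$ fraction of extra posts suffices to match the optimal visibility in polynomial time**. The competing traffic may have any law that does not depend on our schedule. The follower's response may be any increasing function of our posts' scores, including one that requires several exposures before it counts.

More specifically, we build a polynomial-size catalogue of schedules that depends only on $n$, $C$ and $\varepsilon$. As seen from any one moment, every $C$-post schedule is dominated by a catalogue entry. The entries for different moments can moreover be chosen to merge into one real schedule. Optimizing visibility then becomes a longest-path problem, and shaping it across followers becomes a convex flow problem. We also show that the extra posts, the single peak and the growth of the exponent are each needed in general. These are complexity results: the polynomial has high degree, and we report no experiments.

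**Related work.** Spasojevic et al. [16] introduced the when-to-post problem and studied it empirically. After [9], Zarezade et al. [18] gave an online method for a quadratic rank loss in chronological feeds. Upadhyay et al. [17] handled black-box feeds by reinforcement learning, without an approximation guarantee. When visibility is submodular, the greedy algorithm achieves $1-1/e$ [14], which is optimal for general submodular objectives [7, 13]. We know of no better published guarantee for ranked feeds.

One-dimensional structure is known to help with special objectives. Dynamic programming applies when each client uses only her best facility or representative [3, 8]. Peters [15] used total unimodularity to solve single-peaked committee selection for nonincreasing ordered weighted averages. Manurangsi and Sornat [11] recently solved Thiele rules on voter-interval profiles. These methods depend on the form of the objective, whereas ours uses only an order relation. Threshold responses correspond to cooperative covering in facility location [2].

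Our proof borrows several tools: dynamic programming over geometrically coarsened summaries [1, 5], pairs of shifted grids [12], and proportional betting [10]. Geometric coarsening alone gives quasi-polynomial time here. The main new step is to make the summaries short at *every* moment while adding only $\varepsilon C$ posts.

## 2 Background on Schedules and Peaks

Fix $n\ge2$ candidate posting times, called *slots*, numbered in increasing order by $[n]=\{1,\dots,n\}$. A *schedule* $S$ is a finite multiset of slots. We write $|S|$ for its number of posts and $S[x,y]$ for the number in slots $x,\dots,y$. Its counting function is $N_S(x)=S[1,x]$, with $N_S(0)=0$.

**Definition 1.** A schedule $S$ *dominates* a schedule $O$ at slot $t$, written $O\preceq_t S$, if
$$O[x,t]\le S[x,t]\ \text{ for all }x\le t,\qquad O[t+1,x]\le S[t+1,x]\ \text{ for all }x>t .$$
A function $f$ on schedules is *peaked at $t$* if $O\preceq_t S$ implies $f(O)\le f(S)$.

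Equivalently, $S$ arises from $O$ by adding posts and by moving posts toward the boundary between $t$ and $t+1$, without crossing it. To see this, match the $a$-th nearest post of $O$ on each side with the $a$-th nearest post of $S$ on that side.

A nonnegative function $F$ is *self-bounding* (compare [4]) if, summing over the posts $x$ of $S$,
$$\sum_{x\in S}\big(F(S)-F(S-x)\big)\le F(S)\qquad\text{for every }S. \tag{1}$$
This weak form of diminishing returns is preserved by sums and expectations. Every nonnegative monotone submodular function satisfies it.

## 3 From Rankings to Visibility

**Representation of the feed.** A *view* $\omega$ specifies a follower, a time at which she opens her feed, and everything outside the broadcaster's control, including the competing stories and their scores. Views are weighted by an arbitrary finite measure that does not depend on the schedule.

Given $\omega$, the broadcaster's posts receive independent scores. A post in slot $i$ has score distribution $D_{\omega,i}$, and a post that is not yet published scores $-\infty$. The ranking is *single-peaked* if each view has a peak $t=t(\omega)$ such that, in the stochastic order,
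$$D_{\omega,1}\le\dots\le D_{\omega,t},\qquad D_{\omega,t+1}\ge\dots\ge D_{\omega,n}.$$
This covers chronological order, any score that combines an i.i.d. post quality with an age decay, and scores that first grow with engagement and later fade.

**Definition of visibility.** The *response* at a view is a bounded nonnegative function of the multiset of the broadcaster's scores. It may depend on $\omega$, and it must not decrease when a score is added or raised. Examples include:

1. whether some post is in the top $k$, as in [9];
2. the total exposure of the posts, for nonnegative position weights that do not increase down the feed;
3. the probability that a softmax ranker picks one of the posts;
4. whether at least three posts are in the top $k$.

Examples 1–3 satisfy (1). In Example 1, at most one post is indispensable. In Example 2, deleting a post loses at most its own weight. Example 3 is a concave function of a sum. Example 2 need not be submodular, and Example 4 can violate (1).

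Let $f_t(S)$ be the total expected response over the views with peak $t$. The *visibility* of $S$ is
$$\mathcal V(S)=\sum_{t=1}^n f_t(S). \tag{2}$$
If scores only decay with age, $f_t$ is simply the visibility earned between slot $t$ and the next slot. We use only the following property of this model (proven in Appendix A).

**Lemma 2.** Under a single-peaked ranking, $f_t$ is peaked at $t$.

**Optimization of visibility.** From now on, the $f_t$ are arbitrary nonnegative functions, with $f_t$ peaked at $t$. Evaluating one of them, or performing an arithmetic operation, costs one step.

**Theorem 3.** For every integer $C\ge1$ and every $\varepsilon\in(0,1)$, a deterministic algorithm finds a schedule $S$ with
$$|S|\le(1+\varepsilon)C\qquad\text{and}\qquad \mathcal V(S)\ \ge\ \max_{|O|\le C}\mathcal V(O)$$
in time $(n+C)^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}$.

The algorithm appears in Section 6. It yields two polynomial-time approximation schemes (Appendix B).

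**Corollary 4.** Within the time bound of Theorem 3:

1. If a given visibility level can be reached with $C$ posts, we can reach it with at most $(1+\varepsilon)C$ posts, without knowing $C$.
2. If $\mathcal V$ is self-bounding, we can find a schedule with $C$ posts and visibility at least $(1-\varepsilon)\max_{|O|\le C}\mathcal V(O)$.

## 4 On the Compressibility of Schedules

Put $m=\lfloor(1+\varepsilon)C\rfloor$.

**Chains of schedules.** A *chain* is a sequence $Y_1,\dots,Y_n$ of schedules, each with $m$ posts, such that $N_{Y_1}\le\dots\le N_{Y_n}$ pointwise. Think of $Y_t$ as a pessimistic picture of the real schedule, taken at time $t$. Every chain determines a real schedule (Appendix C).

**Lemma 5.** For any chain, the diagonal $N_S(t):=N_{Y_t}(t)$ defines a schedule $S$ with $m$ posts, and $Y_t\preceq_t S$ for every $t$.

Our structural result says that few pictures are needed (Appendix D).

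**Theorem 6.** Given only $n$, $C$ and $\varepsilon$, one can list families $\mathcal Y_1,\dots,\mathcal Y_n$ of $m$-post schedules, in time $(n+C)^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}$, with the following property. For every $O$ with $|O|\le C$, there is a chain with $Y_t\in\mathcal Y_t$ and $O\preceq_t Y_t$ for all $t$.

**Landmarks.** With an $\varepsilon$ fraction of spare posts, it is enough to know where the posts numbered $1,(1+\varepsilon),(1+\varepsilon)^2,\dots$ away from $t$ lie. That gives $O(\varepsilon^{-1}\log C)$ landmarks of $\log n$ bits each, which is too much to enumerate. We therefore look for landmarks that are round binary numbers.

Let $2^{\nu(p)}$ be the largest power of two dividing $p$. The *price* of a slot $p\ne t$, seen from $t$, is
$$\pi_t(p)=1+\max\{0,\ \lfloor\log_2|t-p|\rfloor-\nu(p)\}.$$
We fix the following constants:

- $L=\lceil3/\varepsilon\rceil$, and $b=3^h$ is the smallest power of three with $b\ge30L$;
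- $\gamma=\lceil\log_2(32hbL)\rceil$, and $w$ is the smallest power of two with $2^w>n$;
- $K=\big\lceil bw+2hb\big(1+\log_bC+(8\gamma+10)w\big)\big\rceil$.

Then $K=O\big(\varepsilon^{-1}\log^2(2/\varepsilon)\log(n+C)\big)$. The next lemma is the core of the paper (Appendix E).

**Lemma 7.** For every $O$ with $C$ posts, there are a schedule $S$ with $m$ posts and sets $\Lambda(t)$, with $\{1,t,n\}\subseteq\Lambda(t)\subseteq[n]$, such that for all $t$:

- **(P1)** If $p\in\Lambda(t)$ and $t'$ lies between $p$ and $t$, then $p\in\Lambda(t')$.
- **(P2)** $\sum_{p\in\Lambda(t)\setminus\{t\}}\pi_t(p)\le K$.
- **(P3)** Suppose $O$ has $a\ge1$ posts in $J=[x,t]$ (respectively, $J=[t+1,x]$). Then there are $p\in\Lambda(t)\cap J$ and $s\in\{1,3,9,\dots\}$, with $a+s-1\le bs$, such that $S$ has at least $a+s-1$ posts in $[p,t]$ (respectively, $[t+1,p]$).

**Paying for precision.** A group of posts spread over a long window contains a round slot, so only tight clusters need expensive landmarks. We can cap their price by copying their posts to rounder slots, but a low cap needs many copies.

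The next lemma chooses caps that keep the total price small along every path of a tree, while low caps occur on very few paths (Appendix F). In our application, nodes are groups of consecutive posts and $\varphi$ is the logarithm of their time span.

**Lemma 8.** Consider a finite rooted tree in which every internal node has $b$ children. Let $\varphi$ map its nodes to $[0,w]$ and never increase from parent to child. Then there are caps $c(Q)>0$ on the nodes such that:

1. Along every root-to-leaf path,
$$\sum_{Q\text{ on the path}}\ \sum_{I\text{ child of }Q}\min\{\varphi(Q)-\varphi(I),\,c(Q)\}\le b(8\gamma+10)w .$$
2. For every $\lambda\ge1$, a path that moves to uniformly random children meets a cap of at most $2w/\lambda$ with probability at most $\lambda^{-\gamma}$.

## 5 Convex Shaping Framework for Ranked Feeds

Let $\mathcal V_v=\sum_tf_{v,t}$ be the visibility for follower $v$, with each $f_{v,t}$ peaked at $t$. Following [9], we want to maximize a nondecreasing concave utility $U$ of the vector $(\mathbb E\,\mathcal V_v(S))_v$, where the schedule $S$ may be random.

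Form a layered graph whose $t$-th layer is $\mathcal Y_t$. Join $Y\in\mathcal Y_{t-1}$ to $Y'\in\mathcal Y_t$ whenever $N_Y\le N_{Y'}$, so that paths through all the layers are chains. For a unit flow $\xi$ from the first layer to the last, let $\xi(t,Y)$ be the flow through node $Y$ of layer $t$. Consider the convex program
$$\underset{\text{unit flows }\xi}{\text{maximize}}\quad U\Big(\Big(\sum_{t}\sum_{Y\in\mathcal Y_t}\xi(t,Y)\,f_{v,t}(Y)\Big)_v\Big). \tag{3}$$
It has polynomial size for fixed $\varepsilon$. We prove the following in Appendix G.

**Theorem 9.** The optimum of (3) is at least the utility of every random schedule that always has at most $C$ posts. From any flow, one can sample an $m$-post schedule whose utility is at least that flow's objective value. If every $\mathcal V_v$ is self-bounding and $U(0)\ge0$, keeping $C$ of its posts uniformly at random retains a $1-\varepsilon$ fraction of the utility.

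The two tasks of [9] maximize the sum of all visibilities and the sum of the several smallest ones. For both, (3) is a linear program.

## 6 Polynomial-Time Algorithm

For the objective (2), dynamic programming replaces the flow computation.

> **Algorithm 1: Best chain**
> 1. List $\mathcal Y_1,\dots,\mathcal Y_n$ and evaluate $f_t$ on $\mathcal Y_t$.
> 2. Set $B_1(Y)=f_1(Y)$. For $t=2,\dots,n$ and $Y\in\mathcal Y_t$, set
> $$B_t(Y)=f_t(Y)+\max\{B_{t-1}(Y'):Y'\in\mathcal Y_{t-1},\ N_{Y'}\le N_Y\},$$
> where an empty maximum is $-\infty$.
> 3. Trace back a chain from a maximizer of $B_n$, and return its diagonal $S$.

**Proof of Theorem 3.** Let $O$ be an optimal schedule with at most $C$ posts, and let $(Y_t^O)$ be its chain from Theorem 6. Let $(Y_t)$ be the chain found by the algorithm. By Lemma 5 and the optimality of $(Y_t)$,
$$\mathcal V(S)\ge\sum_tf_t(Y_t)\ge\sum_tf_t(Y^O_t)\ge\mathcal V(O).$$
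We have $|S|=m$, and the running time is polynomial in $n$, $C$ and the size of the catalogue. ∎

The evaluations do not depend on one another. If each has additive error at most $\delta$, for example because it comes from simulation, the same argument loses at most $2n\delta$.

## 7 Limits

**Number of evaluations.** Our first lower bound plants a hidden optimum, in the style of [13] (Appendix H).

**Theorem 10.** For all $n\ge2$ and $C\ge1$, there is a family of instances of (2) with the following property. Suppose a randomized algorithm, on each instance and with probability at least $1/2$, returns at most $C$ posts with more than half the optimal visibility. Then it needs at least
$$\frac1{2Cn}\binom{n+C-1}{C}-1$$
evaluations in the worst case. The same holds with submodular $f_t$ if "half" is replaced by "a $1-\frac1{4C}$ fraction of".

This has three consequences.

- For $C=\lceil1/\varepsilon\rceil-1$, the allowance $(1+\varepsilon)C$ contains no extra post. The guarantee of Theorem 3 therefore requires $\Omega_\varepsilon(n^{\lceil1/\varepsilon\rceil-2})$ evaluations.
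- Taking $C=\lceil1/(4\varepsilon)\rceil-1$ shows that Corollary 4(2) requires $n^{\Omega(1/\varepsilon)}$ evaluations, even for submodular terms.
- Taking $C=n$ shows that, with neither extra posts nor diminishing returns, beating $1/2$ requires exponentially many evaluations.

**Explicit rankings.** Hardness persists when the ranking is given explicitly (Appendix I).

**Theorem 11.** Consider top-1 visibility for a finite list of weighted views, where each post independently outranks all competitors with a given probability.

1. Exact optimization with at most $C$ posts is NP-hard, even if these probabilities never increase with age.
2. If the probabilities at a view may have two peaks, achieving the guarantee of Theorem 3 is NP-hard for every $\varepsilon<0.36$.

## 8 Conclusions

For schedules fixed in advance, single-peakedness makes the when-to-post problem tractable. A small fraction of extra posts matches the optimum, whatever the law of the non-reacting competition and whatever the shape of the increasing response.

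Several questions remain. Structured rankings may admit much faster algorithms than the black-box bound allows. The factor $\log^2(2/\varepsilon)$ in the exponent may be removable. Our construction places several posts in one slot, so it does not cover minimum spacing constraints. Nor does it cover policies that observe the feeds as they evolve, competitors who respond, or followers who are put off by frequent posts.

## A Proof of Lemma 2

Let $O\preceq_tS$ and fix a view with peak $t$. Match the posts of $O$ to posts of $S$ as described after Definition 1. Each post is matched to one whose score is stochastically at least as large.

Generate the two scores of each matched pair from one uniform variable through their quantile functions. Do this independently across pairs and unmatched posts. The scores of $S$ then arise from those of $O$ by raising and adding scores, so the response does not decrease. Taking expectations and integrating over the views with peak $t$ gives $f_t(O)\le f_t(S)$. ∎

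## B Proof of Corollary 4

For part 1, run Theorem 3 with budgets $1,2,\dots$ until the output reaches the level. This happens at budget $C$ at the latest.

For part 2, condition (1) says that deleting a uniformly random post from a $j$-post schedule retains at least a $(j-1)/j$ fraction of its visibility in expectation. Deleting the least useful post does at least as well. Going from $m$ posts down to $C$ therefore retains a fraction of at least $C/m\ge1-\varepsilon$. ∎

## C Proof of Lemma 5

We have $N_S(t)\le N_{Y_{t+1}}(t)\le N_S(t+1)$ and $N_S(n)=m$, so $S$ is an $m$-post schedule. The chain condition gives $N_S(x)\le N_{Y_t}(x)$ for $x\le t$ and $N_S(x)\ge N_{Y_t}(x)$ for $x\ge t$, with equality at $x=t$. Subtracting from or by this common value gives the two conditions of Definition 1. ∎

## D Proof of Theorem 6

**The catalogue.** For $0\le\rho\le m$, let $R(\rho)$ consist of $0$, $m$, and every $i\in\{0,\dots,m\}$ for which some $s\in\{1,3,9,\dots\}$ satisfies $s\mid i$ and $|i-\rho|\le bs$. Then $\rho\in R(\rho)$ and $|R(\rho)|\le2+(2b+1)(1+\log_3m)$. Moreover,
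$$i\in R(\rho)\ \text{ and }\ \rho'\text{ between }i\text{ and }\rho\quad\Longrightarrow\quad i\in R(\rho'). \tag{4}$$

An entry of $\mathcal Y_t$ is specified by three choices:

1. A set $\Lambda\supseteq\{1,t,n\}$ satisfying (P2). Put $\Gamma=\{p-1:p\in\Lambda,\,p\le t\}\cup\{p\in\Lambda:p\ge t\}$, which contains $0$, $t-1$, $t$ and $n$.
2. A number $\rho\in\{0,\dots,m\}$.
3. A nondecreasing map $H:\Gamma\to R(\rho)$ with $H(0)=0$, $H(t)=\rho$ and $H(n)=m$.

Extend $H$ to $\{0,\dots,n\}$ by $H(x)=H(q)$, where $q$ is the first point of $\Gamma$ met when moving from $x$ toward $t$, including $x$ itself. The result is the counting function of the entry.

**Its size.** Fix a side of $t$ and a value $d=\lfloor\log_2|t-p|\rfloor\in\{0,\dots,w-1\}$. The corresponding slots form at most $2^d$ consecutive integers, and at most $2^i$ of them have $\nu(p)\ge d-i$. Hence at most $2w2^i$ slots have price $i+1$, and
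$$\sum_{p\ne t}4^{-\pi_t(p)}\le\sum_{i\ge0}2w\,2^i\,4^{-i-1}=w .$$
The number of sets satisfying (P2) is therefore at most
$$4^K\prod_{p\ne t}\big(1+4^{-\pi_t(p)}\big)\le4^K\exp(w).$$
Condition (P2) is preserved under taking subsets, so depth-first search lists these sets with polynomial overhead.

Since $|\Gamma|\le K+2$, there are at most $2^{K+2+|R(\rho)|}$ nondecreasing maps $H$. Together with the bound on $K$, this proves the time bound.

**The chain.** Pad $O$ to exactly $C$ posts, and take $S$ and $\Lambda(t)$ from Lemma 7. Let $\Gamma(t)$ be the set derived from $\Lambda(t)$, and let $\rho_t=N_S(t)$. For $q\in\Gamma(t)$, define $H_t(q)$ by rounding $N_S(q)$ to $R(\rho_t)$, upward if $q\le t$ and downward if $q\ge t$. Let $Y_t\in\mathcal Y_t$ be the resulting entry.

We show that $H_{t-1}\le H_t$. By (P1),
$$\Gamma(t)\cap[0,t-1]\subseteq\Gamma(t-1),\qquad\Gamma(t-1)\cap[t,n]\subseteq\Gamma(t).$$
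Fix $x$. Let $q\in\Gamma(t-1)$ and $q'\in\Gamma(t)$ be the points that define $H_{t-1}(x)$ and $H_t(x)$. The two inclusions give $q\le q'$.

- Suppose $x\le t-1$, and put $i=H_t(x)\ge N_S(q)$. If $i\ge\rho_{t-1}$, then $i\ge H_{t-1}(x)$. Otherwise (4) gives $i\in R(\rho_{t-1})$, and upward rounding again gives $H_{t-1}(x)\le i$.
- Suppose $x\ge t$, and put $i=H_{t-1}(x)\le N_S(q')$. If $i\le\rho_t$, then $i\le H_t(x)$. Otherwise (4) gives $i\in R(\rho_t)$, and downward rounding gives $H_t(x)\ge i$.

**Domination.** Let $a=O[x,t]\ge1$, and take $p$ and $s$ from (P3). Then $0\le N_S(p-1)\le\rho_t-a-s+1$. The interval $[\rho_t-a-s+1,\rho_t-a]$ contains a multiple $i$ of $s$, and $i\in R(\rho_t)$ because $a+s-1\le bs$. Hence
$$H_t(x-1)\le H_t(p-1)\le i\le\rho_t-a,$$
which says that $Y_t[x,t]\ge a$.

Similarly, let $a=O[t+1,x]\ge1$. Now (P3) gives $N_S(p)\ge\rho_t+a+s-1$. The multiple $i$ of $s$ in $[\rho_t+a,\rho_t+a+s-1]$ belongs to $R(\rho_t)$. Hence $H_t(x)\ge H_t(p)\ge i\ge\rho_t+a$. Thus $O\preceq_tY_t$. ∎

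## E Proof of Lemma 7

List the posts of $O$ as $o_1\le\dots\le o_C$. Put $o_i=1$ for $i\le0$ and $o_i=n$ for $i>C$. Write $r(t)=N_O(t)$, so that $o_{r(t)}\le t\le o_{r(t)+1}$.

**Step 1: Trees of indices.** At level $\ell\ge0$, the first grid partitions $\mathbb Z$ into the blocks $[j3^\ell,(j+1)3^\ell)$. The second grid shifts these blocks by $(3^\ell-1)/2$. Consecutive shifts differ by $3^\ell$, so each grid is nested across levels. The boundaries of the two grids are at least $(3^\ell-1)/2$ apart. Consequently:

> (G) Any run of at most $3^\ell/2$ consecutive integers lies in one level-$\ell$ block of one of the grids.

Fix a grid and a residue modulo $h$, and keep the levels $\ell$ with that residue and $3^\ell\le bC$. Their blocks form $b$-ary trees. Each root has more than $C$ and at most $bC$ indices, so at most two roots meet $\{0,\dots,C\}$. Keep only those trees. Over all grids and residues there are at most $4h$ trees, and each index in $\{0,\dots,C\}$ lies in $2h$ of them.

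For a block $Q$, define the window of slots $W_Q=[o_{\min Q},\,o_{\max Q+1}]$ and put $\varphi(Q)=\lfloor\log_2|W_Q|\rfloor$. Let $z_Q$ be the smallest multiple of $2^{\varphi(Q)}$ in $W_Q$.

Windows are nested, so Lemma 8 supplies caps $c(Q)$ in every tree. Let $\kappa(Q)$ be the largest power of two not exceeding $\min\{w,\max\{1,c(Q)\}\}$. Then $\kappa(Q)$ divides $w$, and
$$\kappa(Q)-1\le c(Q),\qquad\quad \kappa(Q)\le w/2^g\ \Longrightarrow\ c(Q)<2w/2^g\quad(g=1,2,\dots). \tag{5}$$

**Step 2: The schedule.** For each tree and each $i\in[C]$ in its root, let $\kappa_i$ be the smallest $\kappa(Q)$ over the blocks $Q\ni i$ of that tree. For every $e\in\{\kappa_i,2\kappa_i,\dots,w-\kappa_i\}$, add two *copies* of post $i$, at $o_i$ rounded down and rounded up to a multiple of $2^e$. Omit copies outside $[n]$. No copies are added when $\kappa_i=w$.

If $\kappa_i=w/2^g$ with $g\ge1$, fewer than $2^{g+1}$ copies are added. A uniformly random index of the root follows a uniformly random path. By (5) and Lemma 8(2), this case therefore occurs for at most a $2^{-\gamma g}$ fraction of the indices. Since $\gamma\ge2$, the total number of copies is at most
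$$4h\cdot bC\sum_{g\ge1}2^{g+1-\gamma g}\le32hbC\,2^{-\gamma}\le C/L .$$

Let $S_0$ consist of $O$ and all the copies. Sort $S_0$ and duplicate every $L$-th post. This gives at most $(1+1/L)^2C\le(1+\varepsilon)C$ posts. Add arbitrary posts to obtain $S$ with exactly $m$ posts. For every interval of slots,
$$S[x,y]\ge S_0[x,y]+\lfloor S_0[x,y]/L\rfloor. \tag{6}$$

**Step 3: The landmarks.** The set $\Lambda(t)$ contains $1$, $t$, $n$, and all $o_i$ with $i\in[C]$ and $|i-r(t)|\le5L$. It also contains one *shadow* for each tree, each internal block $Q\ni r(t)$ of that tree, and each child $I$ of $Q$.

To define the shadow, let the *span* be $[z_I,t]$ if $z_I\le t$, and $[t+1,z_I]$ otherwise. Let $e\ge0$ be the largest multiple of $\kappa(Q)$ for which the span contains a multiple of $2^e$. Since $n<2^w$, we have $e\le w-\kappa(Q)$. The shadow is the multiple of $2^e$ in the span that is closest to $z_I$.

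**Step 4: Proof of (P1).** It suffices to consider $t'$ strictly between $p$ and $t$. The landmarks $1$ and $n$ are always present.

Suppose $p=o_i$ is a nearby post. Then either $i\le r(t')\le r(t)$ or $r(t)\le r(t')<i$, so it is also nearby at $t'$.

Suppose $p$ is the shadow of $(Q,I)$. If $p<t'<t$, then $o_{\min Q}\le z_I<t'$, so $\min Q\le r(t')\le r(t)$. If $t<t'<p$, then $t'<z_I\le o_{\max Q+1}$, so $r(t)\le r(t')\le\max Q$. In both cases $r(t')\in Q$. The span at $t'$ is contained in the span at $t$ and still contains $p$. It therefore gives the same exponent $e$ and the same shadow.

**Step 5: Proof of (P2).** Every price is at most $w$. The landmarks other than $t$ and the shadows thus cost at most $(10L+3)w\le bw$.

Let $p\ne t$ be the shadow of $(Q,I)$, with exponent $e$. The span contains no multiple of $2^{e+\kappa(Q)}$, and both $p$ and $t$ lie in $W_Q$. Hence
$$\lfloor\log_2|t-p|\rfloor\le\min\{e+\kappa(Q)-1,\ \varphi(Q)\}.$$
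We also have $\nu(p)\ge\max\{e,\varphi(I)\}$, because $p=z_I$ whenever $e\le\varphi(I)$. Using (5),
$$\pi_t(p)\le1+\min\{c(Q),\ \varphi(Q)-\varphi(I)\}.$$

In each of the $2h$ trees containing $r(t)$, the blocks $Q\ni r(t)$ form a path with at most $1+\log_bC$ internal nodes. By Lemma 8(1), the shadows from this path cost at most $b(1+\log_bC)+b(8\gamma+10)w$. The total is at most $K$.

**Step 6: Proof of (P3).** Write $r=r(t)$. If $a<5L$, take $s=1$, with $p=o_{r-a+1}$ on the left or $p=o_{r+a}$ on the right. The claim follows because $S$ contains $O$.

Otherwise, choose a power of three $s$ with $5Ls\le a<15Ls$. Then $s\le C$, $a\le bs/2$ and $a+s-1\le bs$.

*Left side, $J=[x,t]$.* The posts in $J$ have indices $r-a+1,\dots,r$. By (G), these indices lie in a block $Q$ of size $bs$. This is an internal block of one of our trees, and its children have size $s$.

Let $I$ be the first child with $\min I\ge r-a+1$. Then $\max I+1\le r-a+2s\le r$, so $z_I\in J$. The shadow $p$ of $(Q,I)$ lies in $[z_I,t]\subseteq J$.

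Consider the indices $i=\max I+1,\dots,r$. There are at least $a-2s$ of them, they belong to $Q$, and they satisfy $z_I\le o_i\le t$. If $o_i\ge p$, post $i$ itself lies in $[p,t]$. Otherwise $z_I\le o_i<p$, so the shadow's exponent $e$ is positive, and rounding $o_i$ up to a multiple of $2^e$ gives $p$. Since $\kappa_i$ divides $\kappa(Q)$, Step 2 placed a copy of post $i$ there. Hence $S_0[p,t]\ge a-2s$.

*Right side, $J=[t+1,x]$.* By (G), the indices $r,\dots,r+a-1$ lie in an internal block $Q$ of size $bs$. Let $I$ be its last child with $\max I\le r+a-1$. Then $\min I\ge r+a-2s+1>r$, so $z_I\in J$. The shadow $p$ lies in $[t+1,z_I]\subseteq J$.

The indices $i=r+1,\dots,\min I$ belong to $Q$ and satisfy $t<o_i\le z_I$. Either $o_i\le p$, or rounding $o_i$ down gives a copy at $p$, as above. Hence $S_0[t+1,p]\ge a-2s$.

On either side, $a-2s\ge3Ls$. By (6), $S$ has at least $(a-2s)+3s=a+s$ posts in the required interval. ∎

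## F Proof of Lemma 8

Put $j=2(\gamma+1)$. Give the root a balance $\beta_0=2jw$, and set $c(Q)=\beta(Q)/j$ at every node. For the children $I$ of $Q$, define
$$u_I=\min\{\varphi(Q)-\varphi(I),\,c(Q)\},\qquad\mu(Q)=\frac1b\sum_Iu_I,\qquad\beta(I)=\beta(Q)+u_I-\frac{\mu(Q)}2 .$$
Since $\mu(Q)\le\beta(Q)/j$, all balances are positive.

**Part 1.** Along a path, the terms $u_I$ sum to at most the total decrease of $\varphi$, which is at most $w$. The final balance is positive, so
$$\sum_Q\mu(Q)\le2(\beta_0+w)=(8\gamma+10)w .$$
Multiplying by $b$ gives the claim.

**Part 2.** For a uniformly random child $I$ of $Q$, let $X=u_I/\beta(Q)\in[0,1/j]$ and $y=X-\mathbb EX/2$. Then $\beta(I)=\beta(Q)(1+y)$, and
$$y\ge-\frac1{2j},\qquad\mathbb Ey=\frac{\mathbb EX}2,\qquad\mathbb Ey^2\le\mathbb EX^2\le\frac{\mathbb EX}j .$$
Bernoulli's inequality gives $(1-\frac1{2j})^{\gamma+2}\ge\frac12$. Taylor's theorem therefore gives $(1+y)^{-\gamma}\le1-\gamma y+\gamma(\gamma+1)y^2$, and so
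$$\mathbb E(1+y)^{-\gamma}\le1-\frac{\gamma\,\mathbb EX}2+\frac{\gamma(\gamma+1)\,\mathbb EX}j=1 .$$

Thus $(\beta_0/\beta)^\gamma$ is a nonnegative supermartingale along the random path, starting at $1$. By the maximal inequality, it reaches $\lambda^\gamma$ with probability at most $\lambda^{-\gamma}$. Finally, $c(Q)\le2w/\lambda$ is equivalent to $\beta(Q)\le\beta_0/\lambda$. ∎

## G Proof of Theorem 9

Given a random schedule with at most $C$ posts, route the probability of each realization $O$ along its chain from Theorem 6. Since $f_{v,t}(Y_t)\ge f_{v,t}(O)$ for all $v$ and $t$, each argument of $U$ in (3) is at least the corresponding expected visibility. This proves the first claim.

Conversely, decompose a unit flow into paths, draw a path according to its weight, and return its diagonal $S$. By Lemma 5,
$$\mathbb E\,\mathcal V_v(S)\ge\sum_{t,Y}\xi(t,Y)f_{v,t}(Y)\qquad\text{for every }v.$$

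Under (1), the random deletions of Appendix B retain a fraction $\alpha=C/m$ of every follower's expected visibility. Concavity and $U(0)\ge0$ give $U(\alpha z)\ge\alpha U(z)$, which proves the last claim. ∎

## H Proof of Theorem 10

Let $\Sigma(S)$ be the sum of the slots of the posts of $S$. There are $\binom{n+C-1}C$ schedules with $C$ posts, and their sums take at most $Cn$ values. Let $\sigma$ be a most frequent sum, and let $\mathcal Z$ be the set of $C$-post schedules with that sum.

For $Z\in\mathcal Z$, let $f_1$ and $f_n$ equal $0$ when $|S|<C$ and $1$ when $|S|>C$. When $|S|=C$, set
$$f_n(S)=\mathbb I[\Sigma(S)>\sigma\text{ or }S=Z],\qquad f_1(S)=\mathbb I[\Sigma(S)<\sigma\text{ or }S=Z].$$
All other terms are zero.

For distinct schedules of equal size, $O\preceq_nS$ implies $\Sigma(O)<\Sigma(S)$, and $O\preceq_1S$ implies $\Sigma(O)>\Sigma(S)$. Both functions are therefore peaked as required. Within the budget, $\mathcal V(Z)=2$ and every other schedule has visibility at most $1$.

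Choose $Z$ uniformly at random and fix the algorithm's random choices. Until it evaluates $Z$, it receives answers that do not depend on $Z$. With $q$ evaluations and one output, it succeeds with probability at most $(q+1)/|\mathcal Z|$. This gives the stated bound.

For the submodular version, add $\min\{2|S|,2C-1\}$ to both $f_1$ and $f_n$. In either function, the gain from a $j$-th post is $2$ for $j<C$, lies in $\{1,2\}$ for $j=C$, lies in $\{0,1\}$ for $j=C+1$, and is $0$ afterward. Both functions are thus submodular and remain peaked. Now $\mathcal V(Z)=4C$, while every other schedule within the budget has visibility at most $4C-1$. The same counting argument applies. ∎

## I Proof of Theorem 11

**Part 1.** We reduce from deciding whether a graph with $n/2$ vertices has an independent set of size $c<n/2$. Take two disjoint copies of the graph, and assign the copies of vertex $i$ to slots $i$ and $n+1-i$. Let $\mathcal E$ consist of the edges of both copies, together with repeated singletons so that each slot lies in exactly $n$ members. Put
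$$C=2c,\qquad\sigma^*=c(n+1),\qquad A=|\mathcal E|-nC/2>0,\qquad\lambda=A2^{-\sigma^*}.$$
The function $g(\sigma)=\lambda\sigma+A2^{-\sigma}$ has increments $\lambda-A2^{-\sigma-1}$, so $\sigma^*$ minimizes it over the integers. Let $M=g(\sigma^*)+\lambda n+1$.

Create two kinds of views:

- For each $e\in\mathcal E$, a view of weight $1$ occurs after slot $n$. At this view, a post in slot $i$ succeeds with probability $1-2^{-i-\mathbb I[i\in e]}$.
- For each slot $i$, a view of weight $M-\lambda i$ occurs just after it. At this view, posts in slot $i$ succeed with probability $1$ and older posts with probability $0$.

The probabilities never increase with age, and all numbers have polynomial bit length.

A schedule using fewer than $C$ distinct slots has visibility at most $(C-1)M+|\mathcal E|$. Now consider $C$ distinct slots with sum $\sigma$ that induce $d$ edges. Since $2^{-j}=1-j/2+\mathbb I[j=2]/4$ for $j\in\{0,1,2\}$, their visibility is
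$$CM+|\mathcal E|-g(\sigma)-2^{-\sigma}d/4 .$$

Reaching $CM+|\mathcal E|-g(\sigma^*)$ therefore requires $C$ distinct slots and $d=0$. One of the two copies then contains an independent set of size $c$. Conversely, taking both copies of such a set gives $d=0$ and $\sigma=\sigma^*$.

**Part 2.** Given a graph, use one slot per vertex and one view per edge. At that view, posts in the two endpoint slots succeed with probability $1$, and all others with probability $0$. Full visibility is equivalent to a vertex cover.

As in Corollary 4(1), the guarantee of Theorem 3 would give a $(1+\varepsilon)$-approximation for minimum vertex cover. Dinur and Safra [6] proved this NP-hard for every factor below $10\sqrt5-21\approx1.3607$. ∎
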